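# A Short Proof of Moment-Based Recovery for Measures with Atomic and Continuous Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a measure made of finitely many atoms and intervals determine its support, although the moment matrices never become flat once an interval is present. Karapetyan, Ma, Wodecki and Mareček showed how to recover such a support by clustering the roots of orthogonal polynomials. Their analysis uses the convergence of Padé approximants, potential theory and fine asymptotics of zero spacing. We prove their recovery theorem from Gauss quadrature and the Cauchy–Schwarz inequality. One test polynomial locates the atoms, the endpoints and the interiors of the intervals, and one identity rules out spurious roots. The proof also improves the bounds. For precision $\varepsilon$, a moment matrix of order $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ suffices for one interval, and order $O(\varepsilon^{-1}\log(1/\varepsilon))$ suffices in general.

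**Key words.** moment problem, orthogonal polynomials, Gauss quadrature, measure recovery

## 1. Introduction

**Motivation.** Moment relaxations in polynomial optimization describe the set of minimizers through the moments of a measure. If this set is finite, it can be extracted by linear algebra. If it contains an interval, one asks instead for an approximation that tells isolated points from intervals. Karapetyan, Ma, Wodecki and Mareček [7] formalized this task on the real line and proposed the algorithm `SupLoc`. Their main theorem [7, Theorem 4.4] states that it reaches precision $\varepsilon$ in $O(\varepsilon^{-3})$ operations from a moment matrix of order $O(\varepsilon^{-1})$ when there is one interval, and in finite time otherwise.

**Overview of prior work.** The proof in [7] combines four results. Gonchar's theorem on Padé approximants [4] handles the atoms. A regularity criterion from potential theory and Totik's spacing theorem [13] handle the intervals. A theorem of Denisov and Simon [2] handles spurious roots. We know of no other proof; the sequel [8] concerns a multivariate problem.

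The techniques used below are classical. Erdős and Turán [3] bounded the spacing of zeros by inserting peaked polynomials into the quadrature formula. They obtained $O(\log n/n)$ for weights bounded below on an interval, and $O(1/n)$ under two-sided bounds; see [12, §6.11], and [10] for local versions. Multiplying a Chebyshev polynomial by a factor that cancels a few unwanted nodes is the device behind the bounds of Kaniel [6] and Saad [11] for the Lanczos method. A quadratic change of variable is used for interior eigenvalues in [5] and for support estimation in [9].

**Contributions.**

1. *One estimate for all parts of the support.* Theorem 5.1 combines these devices in a single inequality. It replaces Padé approximation, potential theory and the spacing theorem.
2. *A direct test for spurious roots.* Theorem 4.2 is a variant of the Denisov–Simon theorem. Its proof keeps their step of dividing by a linear factor, but needs no reproducing kernel or Christoffel–Darboux formula.
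3. *Guarantees on the algorithm.* Theorem 4.4 proves all three cases of the recovery theorem under the original hypotheses, each in polynomial time. For several intervals, the pseudocode of [7] must be read together with its accompanying text (Remark 4.3).

The proof consists of Lemma 2.1, Section 4.3 and Appendices A.1–A.3. Appendix A.4 concerns an auxiliary statement of [7] and is not needed for it.

## 2. Preliminaries

Let $\mu$ be a Borel probability measure with compact support $S\subset\mathbb R$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $M_n=(\langle x^i,x^j\rangle)_{i,j=0}^n$ for the moment matrix. Put $B(y,s)=(y-s,y+s)$ and $K_s=K+B(0,s)$.

Suppose that $S$ is infinite, and let $P_n$ be the monic orthogonal polynomial of degree $n$. Its roots $z_1<\dots<z_n$ are real and simple and lie in the convex hull of $S$. Gauss quadrature provides weights $\lambda_i>0$ with sum $1$ such that

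$$\int f\,d\mu=\sum_{i=1}^n\lambda_i f(z_i)\qquad\text{whenever }\deg f\le 2n-1. \tag{2.1}$$

See [12, §§3.3–3.4]. The next fact is also standard.

**Lemma 2.1.** *Put $z_0=-\infty$ and $z_{n+1}=+\infty$. Every interval $(z_i,z_{i+1})$ has positive measure.*

*Proof.* Let $s$ be the product of the factors $x-z$ over the finite endpoints $z$ of the interval. Then $\int P_n\cdot(P_n/s)\,d\mu=0$ by orthogonality. The integrand has finitely many zeros and has one sign outside the interval. Since $S$ is infinite, the interval must carry mass. ∎

The Chebyshev polynomials satisfy $|T_k|\le1$ on $[-1,1]$ and $T_k(t)\ge\frac12(t+\sqrt{t^2-1})^k$ for $t\ge1$. Hence

$$T_k(t)\ge\tfrac12(1+h)^k\ge 2^{kh-1}\qquad\text{for } t\ge1+h^2/2,\quad 0\le h\le1. \tag{2.2}$$

## 3. Problem definition

The assumptions and the problem are those of [7, Section 3].

**Assumption 3.1.** We have $\mu=\mu_{pp}+\mu_{ac}$ and $S\subset[-B,B]$. The part $\mu_{pp}$ has $r\ge0$ atoms $x_1,\dots,x_r$. The support $E$ of $\mu_{ac}$ consists of $m\ge 0$ disjoint intervals $[a_1,b_1],\dots,[a_m,b_m]$, listed from left to right. It contains no atom, and the density satisfies $w\ge c_0>0$ on $E$.

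**Assumption 3.2.** In addition, no atom lies in the convex hull of $E$.

**Assumption 3.3.** In addition, $m=1$. This implies Assumption 3.2.

The *components* of $S$ are its atoms and intervals. Let $\Delta$ be the least distance between two components, with $\Delta=\infty$ if there is only one.

**Problem 3.4.** Given $0<2\varepsilon<\Delta$, compute from finitely many moments two sets $A_{pp}$ and $A_{ac}$ such that:

- (precision) the Hausdorff distance between $S$ and $A_{pp}\cup A_{ac}$ is less than $\varepsilon$;
- (localization) each $B(x_i,\varepsilon)$ contains exactly one point of $A_{pp}$, and $A_{ac}\subset E_\varepsilon$.

Asymptotic bounds refer to $\varepsilon\to0$ or $\delta\to0$. As in [7], their constants may depend on $\mu$.

## 4. Our results

We first state two facts about roots. We then recall the algorithm and deduce its guarantees.

### 4.1. Our results on orthogonal polynomials

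Here $\mu$ satisfies Assumption 3.1 with $m\ge1$.

**Theorem 4.1 (Location of roots).** *There is a constant $C$ such that the following hold for all sufficiently small $\delta>0$.*

1. *If $n\ge C\log(1/\delta)$, each $B(x_i,\delta)$ contains a root of $P_n$.*
2. *If $n\ge C\delta^{-1/2}\log(1/\delta)$, each of the intervals $(a_j,a_j+\delta)$ and $(b_j-\delta,b_j)$ contains at least two roots of $P_n$.*
3. *If $n\ge C\delta^{-1}\log(1/\delta)$, each open interval of length $\delta$ in $E$ contains a root of $P_n$.*

**Theorem 4.2 (Consecutive degrees).** *If $P_n(z)=0$ and $P_{n+1}(z')=0$, then*

$$\operatorname{dist}(z,S)\,\operatorname{dist}(z',S)\le\frac{\|P_{n+1}\|}{\|P_n\|}\,|z-z'|.$$

*Moreover, $\|P_{n+1}\|\le B\|P_n\|$.*

The proofs are in Appendices A.2 and A.3.

### 4.2. Arriving at the algorithm

Fix an upper bound $a_\infty$ for the ratios $\|P_{n+1}\|/\|P_n\|$, for instance $a_\infty=B$. Following [7], put

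$$\rho=\frac{\varepsilon^2}{\varepsilon+\sqrt2\,a_\infty},\qquad\text{so that}\qquad \varepsilon(\varepsilon-\rho)=\sqrt2\,a_\infty\rho. \tag{4.1}$$

Two consecutive roots of $P_N$ are *linked* if their distance is less than $\varepsilon$. The maximal chains of linked roots are *clusters*. A root linked to no other is *isolated*, and a cluster of two roots is a *pair*. A root of $P_N$ is *confirmed* if some root of $P_{N+1}$ lies at distance less than $\rho$ from it.

**Algorithm `SupLoc`** [7]. Compute $P_0,\dots,P_N$ by the three-term recurrence. If some $\|P_n\|$ vanishes, which is the flat case, stop and return the roots of $P_n$ as the atoms. Otherwise, cluster the roots of $P_N$ and use the first applicable rule.

1. *Under Assumption 3.3:* $A_{pp}$ is the set of isolated roots, and $A_{ac}$ is the convex hull of the other roots.
2. *Under Assumption 3.2:* $A_{ac}$ is the union of the convex hulls of the clusters with at least two roots. The set $A_{pp}$ consists of the isolated roots outside the convex hull of $A_{ac}$.
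3. *In general:* $A_{ac}$ is the union of the convex hulls of the clusters with at least three roots. The set $A_{pp}$ consists of the midpoints of the pairs and the confirmed isolated roots.

**Remark 4.3.** Rule 1 is that of the listing [7, Algorithm 4.2]. Rule 2 follows [7, Section 4.2], and rule 3 applies the classification of [7, Theorem 5.7] to clusters. The listing omits the convex hull test in rule 2 and the treatment of pairs in rule 3, and it confirms roots only against isolated roots of $P_{N+1}$.

The symmetric examples of [2] show that these details are needed. For the uniform measure on $[-2,-1]\cup[1,2]$ and odd $N$, the listing reports the root $0$ as an atom. If an atom is added at $0$, every large even degree has a pair near $0$. The listing then reports a false interval for even $N$ and discards the atom for odd $N$.

### 4.3. Guarantees on the algorithm

We count real arithmetic operations at unit cost (the BSS model). As in [7], a symmetric eigenvalue problem of size $N$ is charged $O(N^3)$ operations. Remark 4.5 removes this convention.

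**Theorem 4.4.** *Let $\mu$ satisfy Assumption 3.1, and let $0<2\varepsilon<\Delta$. There is $N_0$ such that, for every $N\ge N_0$, `SupLoc` solves Problem 3.4 in $O(N^3)$ operations:*

1. *from $M_N$, with $N_0=O(\varepsilon^{-1/2}\log(1/\varepsilon))$, under Assumption 3.3;*
2. *from $M_N$, with $N_0=O(\varepsilon^{-1}\log(1/\varepsilon))$, under Assumption 3.2;*
3. *from $M_N$ and $M_{N+1}$, with $N_0=O(\varepsilon^{-1}\log(1/\varepsilon))$, in general.*

*In particular, order $O(1/\varepsilon)$ and $O(1/\varepsilon^3)$ operations suffice in the first case.*

*Proof.* Each recurrence step takes a bounded number of inner products, at cost $O(N^2)$ each. The roots are the eigenvalues of the Jacobi matrix of the recurrence. The total cost is therefore $O(N^3)$.

If $m=0$ and $N\ge r$, the first polynomial of norm zero is $P_r=\prod_i(x-x_i)$, and the output is exact. Assume from now on that $m\ge1$, so that no norm vanishes.

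The neighborhoods $K_\varepsilon$ of the components $K$ are disjoint. Lemma 2.1 has three consequences.

- **(a)** Two linked roots enclose a point of $S$. Hence a cluster with at least two roots lies in a single $K_\varepsilon$.
- **(b)** Each $B(x_i,\varepsilon)$ contains at most two roots, since any two consecutive roots in it enclose $x_i$.
- **(c)** At most $r$ roots lie outside $(a_1,b_m)$. Indeed, $(z_{i-1},z_i)$ contains an atom whenever $z_i\le a_1$, and likewise on the right. Suppose that Assumption 3.2 holds and each $B(x_i,\varepsilon)$ contains a root. Then each contains exactly one, which is isolated by (a), and all other roots lie in $(a_1,b_m)$.

*Ad 1.* Apply parts 1 and 2 of Theorem 4.1 with $\delta=\varepsilon/2$, decreased if necessary. By (c), each $B(x_i,\varepsilon)$ contains exactly one point of $A_{pp}$, and the rest of the output lies in $[a_1,b_1]$. There are linked roots within $\varepsilon/2$ of both $a_1$ and $b_1$. So the interval $A_{ac}$ reaches within $\varepsilon/2$ of both endpoints. This gives precision and localization.

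*Preparation for 2 and 3.* Put $\eta=(\varepsilon-\rho)/14$. For degrees $N$ and $N+1$, apply part 1 of Theorem 4.1 with $\delta\le\min(\eta,\rho/4)$, and part 3 with $\delta\le\min(\eta,\min_j(b_j-a_j)/3)$. Since $\eta$ has order $\varepsilon$ and $\rho$ has order $\varepsilon^2$, we can take $N_0=O(\varepsilon^{-1}\log(1/\varepsilon))$.

Every $y\in S$ now has a root $z_y$ of $P_N$ with $|z_y-y|<\eta$. For $y\in E$ we choose $z_y$ in the same interval as $y$.

Each interval $K=[a_j,b_j]$ contains at least three roots, and consecutive ones are at most $\eta$ apart. They thus belong to one cluster, the *bulk* of $K$. By (a), its convex hull lies in $K_\varepsilon$, and so is at Hausdorff distance less than $\varepsilon$ from $K$.

Two linked roots in $K_\varepsilon$ enclose a point of $K$. They cannot enclose all of $K$, which contains roots. So one of them lies in $K$, and both belong to the bulk. By (a) and (b), every cluster other than a bulk is therefore an isolated root, or a pair that lies in some $B(x_i,\varepsilon)$ and contains $z_{x_i}$.

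*Ad 2.* By (c) there are no pairs, so $A_{ac}$ is the union of the convex hulls of the bulks. The roots $z_{x_i}$ are isolated and lie outside $(a_1-\varepsilon,b_m+\varepsilon)$, so they are kept. Any other isolated root lies in $(a_1,b_m)\setminus E$, hence between two bulks, and is discarded.

*Ad 3.* Again $A_{ac}$ is the union of the convex hulls of the bulks. Both $P_N$ and $P_{N+1}$ have a root within $\rho/4$ of $x_i$, and we take the former as $z_{x_i}$. It is confirmed. Whether it is isolated or in a pair, its cluster contributes exactly one point to $A_{pp}$, and this point lies in $B(x_i,\varepsilon)$.

It remains to show that every confirmed isolated root $z$ is one of the $z_{x_i}$. Let $z'$ confirm it. If $\operatorname{dist}(z,S)\ge\varepsilon-2\eta$, then Theorem 4.2 and (4.1) give the contradiction

$$a_\infty\rho\ \ge\ (\varepsilon-2\eta)(\varepsilon-\rho-2\eta)\ \ge\ \tfrac{36}{49}\,\varepsilon(\varepsilon-\rho)\ =\ \tfrac{36\sqrt2}{49}\,a_\infty\rho\ >\ a_\infty\rho .$$

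Hence $|z-z_y|<\varepsilon-\eta$ for some $y\in S$. Since $z$ is isolated, $z=z_y$. Since $z$ is not in a bulk, $y$ is an atom. ∎

**Remark 4.5 (Approximate roots suffice).** The proof uses only the following properties of the two tests. Linking must hold below distance $\varepsilon-\eta$ and fail from distance $\varepsilon$ on. Confirmation must hold below $\rho/2$ and fail from $\rho$ on. Roots known to accuracy $\tau=\min(\eta,\rho)/8$, with thresholds $\varepsilon-2\tau$ and $\rho-2\tau$, provide such tests. The output then moves by at most $\tau$, which is absorbed by running the algorithm with $\varepsilon/2$. Bisection with the Sturm sequence $P_0,\dots,P_N$ reaches this accuracy in $O(N^2\log(B/\tau))$ arithmetic operations [1, §5.3.4]. The bounds in terms of $\varepsilon$ are unchanged.

## 5. Results on orthogonal polynomials

Throughout this section, $\mu$ satisfies Assumption 3.1 with $m\ge1$.

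### 5.1. A window with few roots

Affine changes of variable carry roots to roots, so we may assume $S\subset(0,1)$. Fix $\ell>0$ smaller than both $\Delta$ and $\operatorname{dist}(S,\{0,1\})$. The density is bounded below and the atoms have positive mass, so there is $\gamma>0$ with

$$\mu(B(y,s))\ge\gamma s\qquad\text{for } y\in S,\quad 0<s\le1. \tag{5.1}$$

**Theorem 5.1 (Window inequality).** *Let $n\ge3$, $y\in S$, $d>0$ and $B(y,d)\subset(u,v)\subset(0,1)$. Suppose that $P_n$ has at most two roots in $(u,v)$ and none in $B(y,d)$. Then*

$$\gamma d^5\le2^{\,9-nh},\qquad\text{where } h=\sqrt{(y-u)(v-y)}.$$

The proof is in Appendix A.1. The three rates in Theorem 4.1 arise because the window $(u,v)$ can extend into a gap of $S$ on two sides, on one side, or on neither. Accordingly, $h$ has order $1$, $\sqrt\delta$ or $\delta$.

### 5.2. Asymptotic behavior of zeros for one interval

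For completeness, we also derive the description of the roots given in [7, Theorems 5.4 and 5.5].

**Proposition 5.2.** *Let Assumption 3.3 hold.*

1. *For large $n$, exactly $r$ roots of $P_n$ lie outside $E$. They converge exponentially fast, one to each atom.*
2. *Let $0<2\delta<\Delta$. For $n\ge n_0(\delta)$, each root in $E$ has another root at distance less than $\delta$. Each remaining root has no such neighbor and lies in some $B(x_i,\delta)$. Every point of $S$ is at distance less than $\delta$ from a root. One can take $n_0=O(\delta^{-1}\log(1/\delta))$.*
3. *If $w$ is bounded, one can take $n_0=O(1/\delta)$. This fails for some unbounded densities, even ones continuous in the interior of $E$.*

The proof is in Appendix A.4. Thus the rate $O(1/\delta)$ in [7, Theorem 5.5] needs an extra hypothesis. The recovery theorem does not, because rule 1 only needs roots near the atoms and the two endpoints.

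## 6. Conclusion

The guarantees for `SupLoc` follow from one quadrature estimate and one orthogonality identity, and all three cases run in polynomial time. The density enters the proof only through the mass bound (5.1), so it need not be continuous or bounded above.

## Appendix A. Proofs

### A.1. Proof of Theorem 5.1

Let $\omega$ be the product of the factors $x-z$ over the at most two roots $z\in(u,v)$. Put $k=\lfloor(n-3)/2\rfloor$ and

$$q(x)=\omega(x)\,T_k\bigl(1+2(x-u)(v-x)\bigr).$$

Then $\deg q\le n-1$, and $q$ vanishes at the roots in $(u,v)$. At every other root, $|\omega|\le1$ and the argument of $T_k$ lies in $[-1,1]$, so $|q|\le1$. By (2.1), $\int q^2\,d\mu\le1$.

On $B(y,d/2)$ we have $|\omega|\ge(d/2)^2$ and $(x-u)(v-x)\ge h^2/4$. Using (2.2) and (5.1), and then $2k\ge n-4$ and $h\le\frac12$, we obtain

$$1\ \ge\ \int_{B(y,d/2)}q^2\,d\mu\ \ge\ \gamma\,(d/2)^5\,2^{2kh-2}\ \ge\ \gamma d^5\,2^{nh-9}.\qquad∎$$

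### A.2. Proof of Theorem 4.1

We use the normalization of Section 5.1, which affects only the constants. Let $\delta$ be smaller than $\ell$ and every $b_j-a_j$. If one of the three conclusions fails, we choose a window as follows.

1. Suppose $B(x_i,\delta)$ has no root. Take $y=x_i$, $d=\delta$ and $(u,v)=B(x_i,\ell)$. This window has at most two roots by Lemma 2.1, and $h=\ell$.
2. Suppose $(a_j,a_j+\delta)$ has at most one root. Then one of its two open halves has none; call it $B(y,d)$, with $d=\delta/4$. Take $(u,v)=(a_j-\ell,a_j+\delta)$. By Lemma 2.1, $(a_j-\ell,a_j]$ has at most one root, so the window has at most two. Here $h\ge\frac12\sqrt{\ell\delta}$. The endpoint $b_j$ is symmetric.
3. Suppose an open interval of length $\delta$ in $E$ has no root. Take it as both $(u,v)$ and $B(y,d)$, so that $d=h=\delta/2$.

In each case $d\ge\delta/4$, so Theorem 5.1 gives $nh=O(\log(1/\delta))$. For $C$ large enough, this contradicts the assumed lower bound on $n$. ∎

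### A.3. Proof of Theorem 4.2

The polynomials $f=P_n/(x-z)$ and $g=P_{n+1}/(x-z')$ are monic, of degrees $n-1$ and $n$. By orthogonality,

$$(z'-z)\langle f,g\rangle=\langle P_n,g\rangle-\langle f,P_{n+1}\rangle=\|P_n\|^2 .$$

Hence $\|P_n\|^2\le|z-z'|\,\|f\|\,\|g\|$. The first claim follows because $\operatorname{dist}(z,S)\|f\|\le\|P_n\|$ and $\operatorname{dist}(z',S)\|g\|\le\|P_{n+1}\|$. The second follows from

$$\|P_{n+1}\|^2=\langle P_{n+1},xP_n\rangle\le B\|P_{n+1}\|\,\|P_n\|.\qquad∎$$

### A.4. Proof of Proposition 5.2

Part 1 follows from observation (c) in Section 4.3 and part 1 of Theorem 4.1 with $\delta=e^{-n/C}$. For part 2, apply also part 3 of Theorem 4.1 with $\delta/2$. We turn to part 3.

*Bounded densities.* We follow the method of [3], in the normalization of Section 5.1. Let $y\in E$, and let $d$ be its distance to the nearest root. It suffices to show that $d=O(1/n)$ uniformly in $y$.

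Let $k$ be the largest odd integer with $2k\le n$. Put $t=x-y$ and $q=(T_k(t)/t)^2$. The polynomial $(t^2-d^2)q^2$ has degree at most $2n-2$ and is nonnegative at the roots, so its integral is nonnegative by (2.1).

Since $|T_k(t)|=|\sin(k\arcsin t)|$, we have $t^2q^2\le\min(k^2,t^{-2})$ for $|t|\le 1$, and $q\ge(2k/\pi)^2$ for $|t|\le1/k$. Therefore

$$d^2\,\frac{\gamma}{k}\Bigl(\frac{2k}{\pi}\Bigr)^4\le d^2\int q^2\,d\mu\le\int t^2q^2\,d\mu\le4k\sup w+\ell^{-2},$$

which gives $d=O(1/n)$.

*A counterexample.* We use integrable weights $w\ge1$ on $[-1,1]$. Normalizing the mass does not change the roots.

**Claim.** Given $y\in(-1,1)$ and $L>0$, there is $M$ with the following property. If $n\ge M$, $w\ge M$ on $[y-2/n,y-1/n]$, and $w=1$ on $[y,y+L/n]$, then $P_n$ has at most one root in $[y,y+L/n]$.

Suppose not. Then, along a sequence $M\to\infty$, there are such $n$ and $w$ with two roots $z<z'$ in that interval. Let $f$ be the positive multiple of $P_n^2/((x-z)(x-z'))$ with $\int_z^{z'}|f|\,dx=1/n$. Orthogonality gives $\int fw\,dx=0$, and $f$ is negative only between $z$ and $z'$. So $\int|f|w\,dx=2/n$. The polynomials $F(t)=f(y+t/n)$ thus satisfy

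$$\int_{-2}^{-1}|F|\,dt\le\frac2M,\qquad\int_0^L|F|\,dt\ge1. \tag{A.1}$$

Expand $f=\sum_{j<2n}c_jU_j$, where $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. Then

$$|c_j|=\frac2\pi\Bigl|\int_{-1}^1 fU_j\sqrt{1-x^2}\,dx\Bigr|\le\int_{-1}^1|f|\,dx\le\frac2n .$$

For $t$ in a compact subset of $\mathbb C$, we can write $y+t/n=\cos\theta$ with $\theta=\arccos y+O(1/n)$. So $U_j(y+t/n)$ is bounded uniformly in $j<2n$, and the functions $F$ are locally uniformly bounded. By Montel's theorem, a subsequence converges locally uniformly to an entire function. By (A.1), the limit vanishes on $[-2,-1]$ but not identically. This is impossible, and the claim follows.

Now let $M_j$ be given by the claim for $y_j=1-2^{-j}$ and $L=j$. Choose $n_j\ge2^jM_j$ so large that the intervals $[y_j-3/n_j,\,y_j+j/n_j]$ are disjoint and lie in $(-1,1)$. Let $w$ be $1$ plus a sum of nonnegative continuous bumps. The $j$th bump has height $M_j$, equals $M_j$ on $[y_j-2/n_j,\,y_j-1/n_j]$, and is supported in $[y_j-3/n_j,\,y_j]$. Then $w$ is integrable, and it is continuous on $(-1,1)$.

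By the claim, some point of $[y_j,y_j+j/n_j]$ is at distance at least $\delta_j=j/(4n_j)$ from all roots of $P_{n_j}$. Hence $n_0(\delta_j)>n_j=j/(4\delta_j)$, while $\delta_j\to0$. So $n_0(\delta)$ is not $O(1/\delta)$. ∎
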